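# A One-Sweep Proof for Comprehensible Counterfactual Explanations on the Kolmogorov-Smirnov Test

Claude

*Autonomous unpublished manuscript*

## Abstract

When a test set of $m$ points fails the Kolmogorov-Smirnov (KS) test against a reference set of $n$ points, one may ask for a smallest set of test points whose removal reverses the outcome. Cong, Chu, Yang and Pei showed that the most preferred such set can be computed exactly in $O(m(n+m))$ time. We give a shorter, self-contained proof. Conceptually, it rests on one exchange argument, which settles existence and optimality together. Computationally, it replaces up to $m$ tests of partial explanations by one sweep. Once the explanation size is known, the construction takes $O(n+m\log m)$ time instead of $O(m(n+m))$. We also recover all three numbered theorems of the original paper.

## 1 Introduction

The two-sample KS test raises an alarm when two empirical distributions are far apart, but it does not say which observations are responsible. Cong, Chu, Yang and Pei [3] proposed to answer with a smallest subset of the test set whose removal silences the alarm. There may be exponentially many such subsets. They therefore let the user rank the points, and call the lexicographically first subset the *most comprehensible explanation*.

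Their main result is that an algorithm, MOCHE, finds this explanation in $O(m(n+m))$ time. The proof solves two existence problems in turn.

1. Does removing some $h$ points suffice? Bounds on cumulative counts are propagated forwards, and a witness is built backwards and verified [3, Lemma 1 and Theorem 1].
2. Does a given set extend to an explanation? This takes another recursion, another witness and a case analysis [3, Lemma 2 and Theorem 3].

A greedy procedure then asks the second question for each point, in order of preference.

In this paper, we visit the points in order of *value* and postpone each decision until it is forced. Undecided points wait in a pool. The constraints already visited hold whichever pool points are chosen, and the remaining constraints depend only on how many are chosen. So the best solution takes the most preferred points of the pool first. This observation, Lemma 1, replaces both existence arguments and the greedy procedure. The second question never has to be asked.

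## 2 Related Work

Our argument touches three lines of work: explanations on the KS test, trimming, and optimization under bounds on prefix sums.

The problem, its description by cumulative vectors, and the lower bound on the explanation size are due to Cong et al. [3]. Theirs is the only earlier proof of the result that we know. Our Sections 3, 4.1 and 4.4 follow their ideas in condensed form. The simplification lies in Sections 4.2 and 4.3.

Del Barrio, Inouzhe and Matrán [4] study the Kolmogorov distance to the trimmings of a distribution. Trimming removes fractional mass and involves no preference list, so it does not directly give the explanations sought here.

Sets of a fixed size with lower and upper bounds on their prefix counts are the bases of the lattice path matroids of Bonin, de Mier and Noy [2]. Near-linear algorithms for optimization under such bounds are known in lot sizing [1], heating control [5] and resource allocation [7, 8]. The closest to our sweep is the method of Schoot Uiterkamp, Hurink and Gerards [7] for quadratic costs. Building on a monotonicity theorem of Vidal, Gribel and Jaillet [8], it traps the optimum between two extreme solutions for each prefix. Our sets $I$ and $I\cup P$ are 0-1 counterparts of those two solutions. Discarding the worst item on overflow goes back to the Moore-Hodgson scheduling rule [6], and the two-sided version is a form of the folklore "slope trick".

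We therefore do not claim the sweep as a new optimization technique. Our contribution is to apply it to the KS problem, with a direct proof by one swap. No result cited in this section is used in our proofs.

## 3 Problem Formulation and Analysis

In this section, we recall the setting of [3].

### 3.1 The Kolmogorov-Smirnov Test

Let $R$ and $T$ be collections of $n$ and $m$ real-valued points. Points of equal value count as distinct objects. Let $x_1<\dots<x_q$ be the values occurring in $R\cup T$, so $q\le n+m$. For a significance level $\alpha\in(0,1)$, put
$$c_\alpha=\sqrt{\tfrac12\ln\tfrac2\alpha},\qquad \varepsilon(s)=c_\alpha\sqrt{\tfrac1s+\tfrac1n}.$$
A nonempty $K\subseteq T$ *passes* the test if $|F_R(x_i)-F_K(x_i)|\le\varepsilon(|K|)$ for all $i$, where $F$ denotes the empirical distribution function. We assume that $T$ fails.

As in [3], arithmetic has unit cost and running times start from the sorted values. A remark in Section 5.1 covers unsorted input.

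### 3.2 The Most Comprehensible Explanation

A proper subset $S\subset T$ is *qualified* if $T\setminus S$ passes. A preference list $L$ orders the points of $T$ from best to worst. We order the subsets of $T$ first by size and then lexicographically. Thus, of two sets of equal size, the earlier one contains the best point of their symmetric difference. In particular, replacing a point by a better one makes a set earlier.

**Definition 1.** An *explanation* is a qualified set of minimum size, and $k$ denotes that size. The *most comprehensible explanation* is the first qualified set in the above order.

### 3.3 Existence and Uniqueness

The order is total, so the most comprehensible explanation is unique when it exists. It exists if $\alpha\le 2/e^2$, since then $\varepsilon(1)>1$ and every single point passes. Below we allow any $\alpha$ and detect nonexistence.

## 4 Searching for Explanation Size

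We first write the test as a system of bounds on prefix counts. Then we solve any such system by a sweep. Last, we use the sweep's counters and a binary search to find $k$.

### 4.1 Cumulative Vectors

Let $T_i$ be the set of points of $T$ with value at most $x_i$, and let $T_0=\emptyset$. The *cumulative vector* of $S\subseteq T$ is given by $C_S[i]=|S\cap T_i|$. Fix $h$ with $1\le h\le m-1$ and write
$$s=m-h,\qquad F_i=F_R(x_i),\qquad \Gamma_i=C_T[i]-sF_i,\qquad \Omega=s\,\varepsilon(s).$$

Multiplying the KS inequalities by $s$ shows that an $h$-subset $S$ is qualified exactly when $|C_S[i]-\Gamma_i|\le\Omega$ for all $i$. Every $h$-subset also satisfies $C_T[i]-s\le C_S[i]\le h$, and at $i=q$ these two bounds force $|S|=h$. Hence the qualified $h$-subsets are precisely the sets $S\subseteq T$ with
$$a_i\le C_S[i]\le b_i\qquad(1\le i\le q),\tag{1}$$
where
$$a_i=\max(\lceil\Gamma_i-\Omega\rceil,\;C_T[i]-s),\qquad b_i=\min(\lfloor\Gamma_i+\Omega\rfloor,\;h).\tag{2}$$

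### 4.2 The Sweep

In this subsection and the next, $a_i$ and $b_i$ may be any integers, and $T$ any ranked set of points with values among $x_1,\dots,x_q$. We call the $i$-th condition in (1) *constraint $i$*, and call a set *feasible* if it meets all $q$ constraints.

The sweep keeps a set $I$ of chosen points and a disjoint pool $P$ of undecided points. It *fails* if it has to take a point from an empty pool.

**Algorithm 1 (Sweep).**

```
1  I ← ∅;  P ← ∅
2  for i = 1, ..., q:
3      add to P the points of T with value x_i
4      while |I| < a_i:        move the best point of P to I
5      while |I| + |P| > b_i:  discard the worst point of P
6  return I
```

**Lemma 1.** *If a feasible set exists, the sweep returns the first one. Otherwise it fails.*

*Proof.* (Feasibility) When round $j$ ends, we have $I\cup P\subseteq T_j$, $|I|\ge a_j$ and $|I\cup P|\le b_j$. Afterwards $I$ loses no point and $I\cup P$ gains no point of $T_j$. So, from the end of round $j$ onwards,
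$$\text{every }X\text{ with }I\subseteq X\subseteq I\cup P\text{ meets constraint }j.\tag{3}$$
In particular, any returned set is feasible.

(Optimality) Let $S$ be the first feasible set. We show that the sweep does not fail and that, in round $i$ after line 3,
$$I\subseteq S\cap T_i\subseteq I\cup P.\tag{4}$$
This holds initially with $i=0$, and line 3 carries it from $i-1$ to $i$.

While (4) holds, *every point of $P\cap S$ is better than every point of $P\setminus S$.* Otherwise, swap a point of $P\cap S$ for a better point of $P\setminus S$, obtaining a set $S'$ earlier than $S$. It meets the constraints $j<i$ by (3), applied to $X=S'\cap T_i$. It meets the constraints $j\ge i$ because both swapped points lie in $T_i$. This contradicts the choice of $S$.

Now consider one step of line 4 or line 5.

- In line 4, $|I|<a_i\le|S\cap T_i|$. So $S$ contains a point of $P$, and hence contains the best one.
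- In line 5, $|I\cup P|>b_i\ge|S\cap T_i|$. So $S$ omits a point of $P$, and hence omits the worst one.

In both cases the pool is nonempty and the step preserves (4). The sweep therefore returns a feasible set $I\subseteq S$. Since no feasible set is smaller than $S$, we have $I=S$. ∎

Each point enters the pool once and leaves it at most once. With $P$ stored in a balanced search tree ordered by $L$, the sweep takes $O(q+m\log m)$ time.

### 4.3 Existence of Qualified $h$-Subsets

To learn whether the sweep fails, it is enough to count. Let $d_i=|T_i\setminus T_{i-1}|$, and define
$$l_0=u_0=0,\qquad l_i=\max(l_{i-1},a_i),\qquad u_i=\min(u_{i-1}+d_i,\;b_i).\tag{5}$$

**Corollary 1.** *A feasible set exists if and only if $l_i\le u_i$ for all $i$.*

*Proof.* If the earlier rounds succeed, then by induction round $i$ tries to raise $|I|$ to $l_i$ and to lower $|I|+|P|$ to $u_i$. This would leave $u_i-l_i$ points in the pool, so the round succeeds exactly when that number is nonnegative. Apply Lemma 1. ∎

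Each size $h$ can thus be tested in $O(n+m)$ time. Testing $h=1,2,\dots$ and running the sweep at the first success already gives the $O(m(n+m))$ result. The next subsection supplies the finer bound of [3] on the search for $k$.

### 4.4 A Lower Bound by Binary Search

Let $M_i=\max_{1\le j\le i}\Gamma_j$.

**Lemma 2** (Theorem 2 of [3]). *If a qualified $h$-subset exists, then for all $1\le i\le q$,*
$$0\le\lfloor\Gamma_i+\Omega\rfloor,\qquad \lceil M_i-\Omega\rceil\le h,\qquad M_i-\Omega\le\Gamma_i+\Omega.\tag{6}$$
*If (6) holds for some $h\le m-2$, it holds for $h+1$.*

*Proof.* (Necessity) The roundings can be dropped, since $0$ and $h$ are integers. For a qualified $h$-subset $S$ and $j\le i$, we have
$$\Gamma_j-\Omega\le C_S[j]\le C_S[i]\le\Gamma_i+\Omega,$$
and both counts lie in $[0,h]$. This gives (6).

(Monotonicity) After division by $s$, (6) says that for all $j\le i$,
$$F_i\le\frac{C_T[i]}s+\varepsilon(s),\qquad 1-F_j\le\frac{m-C_T[j]}s+\varepsilon(s),\qquad F_i-F_j\le\frac{C_T[i]-C_T[j]}s+2\varepsilon(s).$$
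The left sides do not depend on $s$, and the right sides grow as $s$ decreases. ∎

Let $\hat k$ be the least $h\in\{1,\dots,m-1\}$ satisfying (6). Then $\hat k\le k$, and binary search finds $\hat k$ in $O((n+m)\log m)$ time.

## 5 Generating Most Comprehensible Explanations

We now assemble the main theorem. Then we derive the two existence criteria of [3] in their original form.

### 5.1 The Main Theorem

**Theorem 1.** *For any failed KS test and any preference list, one can compute the most comprehensible explanation, or report that none exists, in $O(m(n+m))$ time. When it exists, its size $k$ is found in $O((n+m)(\log m+k-\hat k))$ time, and the explanation itself in $O(n+m\log m)$ further time.*

*Proof.* Find $\hat k$, and test $h=\hat k,\hat k+1,\dots,m-1$ by Corollary 1 with the bounds (2). By Lemma 2, the first success is at $h=k$. If $\hat k$ does not exist or no test succeeds, there is no explanation. Each of the fewer than $m$ tests costs $O(n+m)$.

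For $h=k$, the feasible sets are exactly the explanations. By Lemma 1, one sweep returns the first of them. ∎

**Example 1.** We use the running example of [3]. Let $(t_1,t_2,t_3,t_4)=(13,13,12,20)$, let $R$ hold four copies each of $14$ and $20$, and take $\alpha=0.3$ and $L=[t_4,t_3,t_2,t_1]$. The size $h=1$ is impossible, since $a_2=2>1=b_2$.

For $h=2$, we get $a=(0,2,1,2)$ and $b=(2,2,2,2)$. Round 1 puts $t_3$ in the pool. Round 2 adds $t_1$ and $t_2$, chooses $t_3$ and $t_2$, and discards $t_1$. Round 3 does nothing, and round 4 discards $t_4$. The answer is $\{t_3,t_2\}$.

**Remark.** Unsorted input needs only $O((n+m)\log m)$ preprocessing. Sort $T$, locate each reference point among the test values by binary search, and give a common value to all reference points in the same open gap, bounded or not. No KS statistic changes. Indeed, across a gap $F_K$ is constant and $F_R$ is monotone, so only the limits of $F_R$ at the two ends matter, and these are preserved.

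### 5.2 The Criteria Used by MOCHE

Theorem 1 needs neither of the following statements. We include them to show that the shorter route loses nothing.

**Corollary 2** (Theorem 1 of [3]). *A qualified $h$-subset exists if and only if, for all $1\le i\le q$,*
$$\max(\lceil M_i-\Omega\rceil,\;h-m+C_T[i],\;0)\;\le\;\min(\lfloor\Gamma_i+\Omega\rfloor,\;C_T[i],\;h).$$

*Proof.* By (5), $l_i=\max(0,a_1,\dots,a_i)$, which is the left side. Likewise, $u_i-C_T[i]$ is the minimum of $0$ and the numbers
$$b_j-C_T[j]=\min(\lfloor\Omega-sF_j\rfloor,\;h-C_T[j]),\qquad 1\le j\le i.$$
These numbers are nonincreasing in $j$. So $u_i=\min(C_T[i],b_i)$, which is the right side. Apply Corollary 1. ∎

**Corollary 3** (Lemma 2 and Theorem 3 of [3]). *Take $h=k$ and $S\subseteq T$. Define $\bar u_q=u_q$ and*
$$\bar u_{i-1}=\min(u_{i-1},\;\bar u_i-C_S[i]+C_S[i-1]).$$
*Then $S$ is contained in an explanation if and only if $l_i\le\bar u_i$ for all $0\le i\le q$.*

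In [3], the first condition is also phrased as the existence of an explanation whose cumulative vector has increments at least those of $C_S$. This is the same condition, because the test does not distinguish points of equal value.

*Proof.* By induction in (5), every feasible $X$ has $l_i\le C_X[i]\le u_i$. Conversely, these bounds imply (1). So $S$ extends to an explanation exactly when some subset of $T\setminus S$ is feasible for the bounds $l_i-C_S[i]$ and $u_i-C_S[i]$.

For this new instance, the counters (5) at index $j$ are
$$\max_{0\le i\le j}\,(l_i-C_S[i])\qquad\text{and}\qquad u_j-C_S[j],$$
the latter because $u_j\le u_{j-1}+d_j$. By Corollary 1, $S$ extends exactly when $l_i-C_S[i]\le u_j-C_S[j]$ for all $0\le i\le j\le q$. Since $\bar u_i=C_S[i]+\min_{j\ge i}(u_j-C_S[j])$, this is the stated condition. ∎

## 6 Conclusions

We have reproved that most comprehensible explanations on failed KS tests can be computed exactly within the time bounds of Cong et al. The proof allows ties, any significance level and any preference list. One swap shows that the sweep is correct, and counting the points in its pool gives the existence test. The construction phase becomes near-linear as a by-product. The search for the explanation size keeps its original bound, and making it near-linear in the worst case is a natural next question.
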